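\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\pr}{\operatorname{pr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\noindent{\Large\bf Large flexible motifs of threshold-linear networks\\ are dynamically universal}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The graph of a competitive threshold-linear network records which inhibitory connections are weak and which are strong. Curto, Langdon and Morrison call a graph a flexible motif if it does not determine whether there is a fixed point of full support. On four or more nodes, these are the graphs that lack a source or lack a target. We prove that large flexible motifs can approximate any prescribed dynamics. Given a $C^1$ map of a cube into its interior and a tolerance, \emph{every} sufficiently large flexible motif has an open set of weights for which a Poincar\'e return map reproduces the given map to that tolerance in $C^1$, with the remaining coordinates strongly contracted. In particular, it supports many coexisting limit cycles and chaotic attractors. Moreover, any large graph for which this fails is, apart from a bounded number of nodes, a two-layer feedforward graph. Large directed cliques therefore have the same property, even though they are robust motifs with a unique fixed point.

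\tableofcontents

\section{Introduction}

The wiring diagram of a neural circuit is often known when its synaptic strengths are not. Which patterns of activity can be ruled out from the diagram alone? We study this question for threshold-linear networks (TLNs),
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i=1,\dots,n,
\end{equation}
where $[y]_+=\max\{y,0\}$ and all neurons share the input $\theta>0$. The network is \emph{competitive} if $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$. Its architecture is the directed graph $G_W$, with
\begin{equation}\label{eq:graph}
j\to i\ \text{ if }\ W_{ij}>-1,\qquad j\not\to i\ \text{ if }\ W_{ij}<-1\qquad(i\neq j).
\end{equation}
A node is a \emph{source} if it receives no edges, and a \emph{target} if it receives an edge from every other node.

Curto, Langdon and Morrison \cite{CLM} approached the question through fixed points. They call $G$ a \emph{flexible motif} if some, but not all, nondegenerate networks with graph $G$ have a fixed point at which every neuron fires. For $n\ge4$ they show that this happens exactly when $G$ lacks a source or lacks a target \cite[Theorem 1.4]{CLM}. The other graphs of these sizes are their \emph{invariant forbidden motifs}. Among them are the \emph{robust motifs} of these sizes, which determine the supports of all fixed points. One family of robust motifs is DAG1, the acyclic graphs on at least two nodes that have a target. Their nondegenerate networks have a single fixed point, and it is stable \cite[Corollary 1.9]{CLM}.

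A flexible motif has at least two dynamic regimes. One might still expect a path, a tree or a graph with no edges to have a narrow repertoire. We show that this expectation fails for every sufficiently large flexible motif. To say what it means for a graph to carry prescribed dynamics, we use return maps. Throughout, $Q=[0,1]$, $f$ is a $C^1$ map from a cube $Q^d$ into its interior, and $0<\eps<1$. Cubes carry the maximum norm.

\begin{definition}\label{def:realize}
A graph $G$ on $n>d$ nodes \emph{realizes $f$ with error $\eps$} if the following holds for a nonempty open set of competitive $W$ with $G_W=G$. There is an affinely embedded cube $\Sigma\cong Q^d\times Q^{n-1-d}$ in $\RR^n$, transverse to the flow of \eqref{eq:tln}, whose first return map is $C^1$, sends $\Sigma$ into its interior, and is at $C^1$ distance less than $\eps$ from
$$(X,\zeta)\longmapsto(f(X),\zeta_0)$$
for some constant $\zeta_0$. A family of graphs is \emph{universal} if, for every $f$ and $\eps$, all but finitely many of its members realize $f$ with error $\eps$.
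\end{definition}

Because the set of weights is open, it contains networks that are nondegenerate in the sense of \cite{CLM}. The cube may extend outside the nonnegative orthant, but all attractors lie in that orthant. Our main result is the following.

\begin{theorem}\label{thm:flexible}
The flexible motifs form a universal family. That is, for every $f$ and $\eps$ there is an $N$ such that every graph on at least $N$ nodes that lacks a source or lacks a target realizes $f$ with error $\eps$.
\end{theorem}

The theorem covers all strongly connected graphs, all symmetric graphs, and all graphs of bounded in-degree. A concrete consequence is obtained by choosing $f$ suitably. By a \emph{chaotic attractor} we mean the maximal invariant set of a compact trapping region in which every trajectory has a positive Lyapunov exponent.

\begin{corollary}\label{cor:chaos}
For each $k$, every sufficiently large flexible motif has an open set of weights for which $k$ stable limit cycles coexist with $k$ disjoint chaotic attractors.
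\end{corollary}

Some hypothesis on the graph is needed. Lienkaemper \cite[Section 10.5.1]{L} calls a graph in DAG1 \emph{shallow} if only the target receives edges from non-sources. She proved that all trajectories then converge to the fixed point, for all weights; Appendix A.1 contains a short proof. A shallow graph realizes no map at all, since a return map of a cube has a fixed point and hence gives a periodic orbit. Our second theorem shows that every large graph that fails to realize some given map resembles these examples.

\begin{definition}
An edge $v\to b$ is \emph{interior} if $b\not\to v$, the node $v$ is not a source, and $b$ is not a target. A node is \emph{deep} if it receives an edge from a non-source.
\end{definition}

\begin{theorem}\label{thm:structure}
For every $f$ and $\eps$ there is an $N$ with the following property. If a graph $G$ on at least $N$ nodes does not realize $f$ with error $\eps$, then
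\begin{itemize}
\item[(i)] $G$ has both a source and a target,
\item[(ii)] $G$ has no interior edge, and
\item[(iii)] $G$ has fewer than $N$ deep nodes.
\end{itemize}
\end{theorem}

Part (i) is Theorem~\ref{thm:flexible}. Part (ii) says that one interior edge is enough, whatever the rest of the graph looks like. Part (iii) says that after deleting a bounded number of nodes, only a two-layer feedforward graph remains. Comparing with the shallow graphs gives three sharp statements. An \emph{in-star} is a graph consisting of one target and a nonempty set of sources.

\begin{corollary}\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item For every $f$ and $\eps$, the number of labeled graphs on $n$ nodes that do not realize $f$ with error $\eps$ is $2^{n^2/4+O(n)}$.
\item A family closed under taking induced subgraphs is universal if and only if it contains only finitely many in-stars.
\item A subfamily of DAG1 is universal if and only if it contains only finitely many shallow graphs.
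\end{enumerate}
\end{corollary}

The last part applies to the transitive tournaments, which are the directed cliques highlighted in \cite{CLM}. Their fixed point structure is as simple as possible, yet they form a universal family. The table below summarizes the situation.

\begin{center}
\begin{tabular}{l|l}
family of graphs & dynamics as the weights vary\\ \hline\hline
flexible motifs & universal\\
graphs with an interior edge & universal\\
graphs whose number of deep nodes tends to infinity & universal\\
DAG1, not shallow & universal\\
DAG1, shallow & always convergent \cite{L}\\ \hline\hline
\end{tabular}
\end{center}

These results have two limitations. We do not decide, for every graph satisfying (i)--(iii), which maps it realizes. And we do not estimate $N$ or the size of the open set of weights: the proof uses Ramsey's theorem, and weights of very different magnitudes.

Earlier convergence theorems mostly restrict the weights as well as the graph. They cover symmetric $W$ \cite{HSS}, and combinatorial TLNs, which use just two weight values, on acyclic graphs \cite{L}. In the other direction, limit cycles and chaos have been observed numerically for many particular graphs \cite{MDIC}, and periodic solutions of small and cyclic networks were studied in \cite{Bel}. Sab\u{a}u \cite{Sabau} recently found a three-neuron network, with weights of both signs, in which a limit cycle coexists with a unique stable fixed point. Universality is classical for general competitive systems \cite{Smale}, and for recurrent networks whose connections can be designed freely \cite{FN,Vak}. There the system is built to suit the dynamics. Here the graph is given in advance, and the only parameters are the weights allowed by \eqref{eq:graph}.

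The proof has one part of the network run a periodic orbit, which serves as a clock. Other neurons are tuned so that each fires one brief pulse per period, and these pulses evaluate $f$. Section~\ref{sec:prelim} collects some general tools. Section~\ref{sec:pulses} analyzes the pulses and obtains a stable clock from any interior edge. Section~\ref{sec:flexible} treats the remaining graphs. There we use a clock that may be unstable, and the pulses stabilize it while they compute.

\section{Preliminaries}\label{sec:prelim}

Rescaling $x$, we take $\theta=1$. Put $M=I-W$. The weights are \emph{compatible} with $G$ if $0<M_{ij}<1$ when $j\to i$, and $M_{ij}>1$ when $j\not\to i$, for $i\ne j$. We write $G|_C$ for the subgraph induced on $C$. An \emph{external target} of $C$ is a node outside $C$ that receives edges from all of $C$. In a \emph{clique} all edges are present in both directions. A \emph{chain} is a sequence of distinct nodes, each pointing to all later ones; it is a \emph{transitive tournament} if it has no backward edges. Finally, $\one$ is the all-ones vector.

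The \emph{input} of node $i$ is $y_i=1+(Wx)_i$. The node is \emph{active} if $y_i>0$, and \emph{silent} otherwise. With $y^\pm=\max\{\pm y,0\}$, the inputs obey
\begin{equation}\label{eq:inputs}
\dot y_i=1-y_i-\sum_{j\ne i}M_{ij}y_j^+ .
\end{equation}
If $W$ is invertible, this system is affinely conjugate to \eqref{eq:tln}. We call a trajectory \emph{transversal} if $\dot y_i\ne0$ whenever $y_i=0$.

\begin{lemma}\label{lem:smooth}
Transversality of a compact trajectory segment of \eqref{eq:tln} or \eqref{eq:inputs} persists under small changes of the initial point and the weights. Near such a segment the flow is $C^1$ in time, initial point and weights. Its derivative solves the variational equation, with the derivative of $[y]_+$ taken to be the indicator of $y>0$.
\end{lemma}

\begin{proof}
Both $y$ and $\dot y$ depend continuously on the data, which gives the first claim. Difference quotients of solutions satisfy linear equations whose coefficients involve difference quotients of $[\cdot]_+$. These lie in $[0,1]$, and converge to the stated indicators except at finitely many times. Dominated convergence and Gronwall's inequality give existence and continuity of the derivative.
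\end{proof}

An \emph{$\eps$-model} of $f$ is a network with a section $\Sigma$ as in Definition~\ref{def:realize} that has two further properties: the trajectories from $\Sigma$ to their first return are transversal, and $\|e^{-t_\Sigma}\|_{C^1}<\eps/2$, where $t_\Sigma$ is the return time. The model is \emph{positive} if all rates $x_i$ are positive along these trajectories. By Lemma~\ref{lem:smooth}, being an $\eps$-model is an open condition on the weights. Hence $G$ realizes $f$ with error $\eps$ as soon as there is an $\eps$-model in the \emph{closure} of the set of compatible weights.

\begin{lemma}\label{lem:extend}
Suppose there is a positive $\eps$-model of $f$ with graph $G|_C$.
\begin{itemize}
\item[(i)] If $C$ has no external target, then $G$ realizes $f$ with error $\eps$.
\item[(ii)] Every graph containing a sufficiently large clique realizes $f$ with error $\eps$.
\end{itemize}
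\end{lemma}

\begin{proof}
Suppose we adjoin coordinates $u$ that satisfy $\dot u=-u$ near the trajectories of the model, and that the old equations are recovered at $u=0$. Enlarge $\Sigma$ by $|u|\le\kappa$. After dividing $u$ by $\kappa$, the new return map converges in $C^1$, as $\kappa\to0$, to the old one together with $u\mapsto e^{-t_\Sigma}u$. So we again have an $\eps$-model.

(i) Each node outside $C$ misses an edge from some node of $C$, whose rate is bounded below. A large weight on that connection keeps the outside node silent, and the preceding remark applies.

(ii) Replace each node of the model by $L$ copies. Use the weight $M_{ij}/L$ from copies of $j$ to copies of $i$, and weight $0$ between copies of the same node. All copies of a node have the same input. Their mean therefore obeys the original equation, and their deviations from the mean obey $\dot u=-u$. For large $L$ we obtain an $\eps$-model with all off-diagonal $M_{ij}$ in $[0,1)$ and total rate greater than $3$. Place it on a clique of size $L|C|$, and let every other node receive compatible weights of at least $1/2$ from this clique. These nodes stay silent, so the remark applies once more.
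\end{proof}

The pulses in our networks will perform the following kind of computation. Let $\varphi(s)=s^{3/2}$ for $s>0$. A \emph{gate} computes $\varphi(\beta-\sum_j\omega_j\eta_j)$ from quantities $\eta_j$, where $\beta\in\RR$ and $\omega_j\ge0$. A \emph{circuit} is a finite sequence of gates, each of which reads the inputs of the circuit and the earlier gates. Its outputs are its last gates. We require all arguments of $\varphi$ to be positive on the domain of the circuit.

\begin{lemma}\label{lem:circuit}
Let $\Omega\subset\RR^p$ be a compact box. Every $C^1$ map $g:\Omega\to(0,\infty)^{p'}$ is a $C^1$ limit of circuits.
\end{lemma}

\begin{proof}
We first remove the sign restriction. Given quantities $\eta_j$ already available, add the gate
$$\eta_0=\varphi\Big(1-\tfrac23\delta\sum_j\eta_j\Big)=1-\delta\sum_j\eta_j+O(\delta^2).$$
For any reals $a_j$ and $\kappa>\max_j|a_j|$ we have, in $C^1(\Omega)$,
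$$\sum_j a_j\eta_j=\frac\kappa\delta-\frac\kappa\delta\,\eta_0-\sum_j(\kappa-a_j)\eta_j+O(\delta).$$
So the argument of a later gate can approximate any affine function of the $\eta_j$.

The rest is a standard argument \cite{Pinkus}. Consider the closed span in $C^1(\Omega)$ of the functions $X\mapsto\varphi(1+a\cdot X)$ with $a$ small. It contains their derivatives with respect to $a$ at $a=0$. No derivative of $\varphi$ vanishes at $1$, so it contains all monomials, and hence equals $C^1(\Omega)$. Approximate each $g_i^{2/3}$ by a finite combination of these functions, and apply a final gate.
\end{proof}

\section{Clocks, pulses, and interior edges}\label{sec:pulses}

In this section we prove that a large graph realizes $f$ if it has an interior edge or a long chain. The main tool, Lemma~\ref{lem:pulse}, is stated in enough generality to be used again in Section~\ref{sec:flexible}.

\subsection{Pulses driven by a periodic orbit}

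Let $C$ be a set of nodes. A \emph{clock} on $C$ consists of weights $W_C$ compatible with $G|_C$ and a nonconstant transversal periodic orbit $\gamma$ with positive coordinates. Let $T$ be its minimal period, and let $\chi(t)$ be the diagonal $0$--$1$ matrix marking the nodes active at $\gamma(t)$.

A \emph{grazing row} for a node $i\notin C$ is a compatible choice $m_i=(M_{ij})_{j\in C}$ such that $m_i\cdot\gamma(t)\ge1$, with equality at exactly one time $t_i$ modulo $T$. We also require that no input of the clock vanish at $t_i$, and that $\kappa_i=\frac12m_i\cdot\ddot\gamma(t_i)>0$. Put $c_i=\frac43\kappa_i^{-1/2}$.

Suppose the nodes of $J=\{1,\dots,k\}$ have grazing rows with $0<t_1<\dots<t_k<T$. Choose numbers $\beta_i\in\RR$ and $s_i,\omega_{ij}\ge0$, a $C\times C$ matrix $F$ with zero diagonal, and a nonnegative $C\times J$ matrix $U$. The \emph{pulse system} on $\RR^C\times\RR^J$ is
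\begin{equation}\label{eq:pulse}
\begin{gathered}
\dot z=-z+\chi(t)\big(W_Cz+F\gamma(t)-U\xi\big),\qquad \dot\xi=-\xi,\\
\xi_i\text{ jumps by }\ c_i\,\varphi\Big(\beta_i-s_i\,m_i\cdot z-\sum_{j\ne i}\omega_{ij}\xi_j\Big)\ \text{ at time }t_i .
\end{gathered}
\end{equation}
Fix a hyperplane $\Pi\subset\RR^C$ complementary to $\dot\gamma(0)$, and let $\pr$ be the projection onto $\Pi$ along $\dot\gamma(0)$. The \emph{period map} sends $(z(0),\xi(0))\in\Pi\times\RR^J$ to $(\pr z(T),\xi(T))$. In the coordinates $o_i=e^{T-t_i}\xi_i(0)/c_i$, its second component reads
\begin{equation}\label{eq:sweep}
o_i^{\new}=e^{-T}o_i+\varphi\Big(\beta_i-s_i\,m_i\cdot z(t_i)-\sum_{j<i}\tilde\omega_{ij}o_j^{\new}-\sum_{j>i}\tilde\omega_{ij}o_j\Big).
\end{equation}
Each $\tilde\omega_{ij}$ is a fixed positive multiple of $\omega_{ij}$, so these coefficients can be any nonnegative numbers.

The next lemma shows that pulse systems are limits of TLNs. The exponent $3/2$ is the usual one for grazing in continuous piecewise-smooth flows \cite{dB}.

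\begin{lemma}\label{lem:pulse}
Assume one of the following:
\begin{itemize}
\item[(a)] $J$ is independent, and $U_{ji}=0$ whenever $i\to j$;
\item[(b)] $G|_J$ is a transitive tournament, every node of $J$ points to every node of $C$, all $s_i=0$, and $U=0$.
\end{itemize}
Let $\Omega\subset\Pi\times(0,\infty)^J$ be a compact box on which all arguments of $\varphi$ are positive, and which the period map sends into its interior. Then there is a sequence of TLNs with graph $G|_{C\cup J}$, with sections affinely identified with $\Omega$, whose return maps converge in $C^1$ to the period map. Their return times converge in $C^1$ to $T$, and the trajectories from the sections are transversal and have positive rates.
\end{lemma}

\begin{proof}
The period map depends continuously, in $C^1$, on the parameters. We may thus assume that all $\omega_{ij}>0$, and in case (a) that all $s_i>0$. We introduce scales depending on a small $\delta>0$. In case (a), put $\rho=\delta$ and $\delta_i=\delta/s_i$. In case (b), put $\delta_i=\delta^{2^{p(i)}}$ and $\rho=\delta\min_i\delta_i$, where $p(i)$ is the position of $i$ in the tournament. In both cases $\rho/\delta_i\to s_i$.

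Use the weights $W_C+\rho F$ within $C$, and the row $(1-\delta_i\beta_i)m_i$ of $M$ from $C$ to $i\in J$. Within $J$, put
$$M_{ij}=\omega_{ij}\,\delta_i\,\delta_j^{-3/2}.$$
In case (a) these numbers all tend to infinity. In case (b) they tend to $0$ when $p(j)<p(i)$, and to infinity otherwise. For $i\in J$ and $j\in C$, put $M_{ji}=U_{ji}\rho\delta_i^{-3/2}$ if $U_{ji}>0$. If $U_{ji}=0$, take any fixed compatible value in case (a), and $M_{ji}=\rho$ in case (b). All weights are compatible for small $\delta$, and $M_{ji}\delta_i^{3/2}/\rho\to U_{ji}$.

Write $x_C=\gamma(t)+\rho z$ and $x_i=\delta_i^{3/2}\xi_i$. At $t=0$ this identifies $\Omega$ with a section. The inputs on $C$ differ from those along $\gamma$ by $\rho(W_Cz+F\gamma-U\xi+o(1))$, and for $i\in J$,
$$\frac{y_i}{\delta_i}=\frac{1-m_i\cdot\gamma(t)}{\delta_i}+\beta_i\,m_i\cdot\gamma(t)-s_i\,m_i\cdot z-\sum_{j\ne i}\omega_{ij}\xi_j+o(1).$$
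The error terms are affine in $(z,\xi)$, with coefficients tending to zero. As long as $(z,\xi)$ stays in a fixed bounded set, node $i$ is therefore silent outside a window $|t-t_i|\le u_0\sqrt{\delta_i}$, for a constant $u_0$. The windows are disjoint for small $\delta$.

Between windows, $\dot\xi=-\xi$ exactly. The equation for $z$ agrees with \eqref{eq:pulse} up to $o(1)$, except that $\chi$ is replaced by other bounded coefficients on a set of times of measure $o(1)$. The same is true of the variational equation. Gronwall's inequality gives $C^1$ convergence on these intervals.

In window $i$, set $t=t_i+\sqrt{\delta_i}\,u$. The variables other than $\xi_i$ change by $o(1)$ in $C^1$. Let $b>0$ be the argument of $\varphi$ in \eqref{eq:pulse}. Then $y_i/\delta_i\to b-\kappa_iu^2$ in $C^1$, so $y_i$ has exactly two zeros in the window, both simple. Since $d\xi_i/du=-\sqrt{\delta_i}\,\xi_i+[y_i/\delta_i]_+$, the change in $\xi_i$ converges in $C^1$ to
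$$\int[b-\kappa_iu^2]_+\,du=c_i\,b^{3/2}.$$
Proceeding through the intervals in order, we obtain $C^1$ convergence to \eqref{eq:pulse} until slightly after time $T$. This also justifies the assumed bound on $(z,\xi)$.

Finally, $x_C$ stays within $O(\rho)$ of $\gamma$. It therefore first returns to the section at a time $T+O(\rho)$, with the error estimated in $C^1$. In the limit, this shift of time replaces $z(T)$ by $\pr z(T)$ and does not affect $\xi$. The inputs on $C$ and their time derivatives converge to those of the clock, which gives transversality. Positivity follows from $\dot x_i\ge-x_i$.
\end{proof}

\begin{lemma}\label{lem:graze}
Suppose a clock satisfies $\one\cdot\gamma(t)<1$ for some $t$. Then every node $i\notin C$ that is not an external target of $C$ has a grazing row, and $t_i$ can be chosen outside any given finite set.
\end{lemma}

\begin{proof}
The function $\psi(m)=\min_t m\cdot\gamma(t)$ is concave and homogeneous. It is less than $1$ at compatible rows near $\one$, and greater than $1$ when the weight on a missing edge is large. So $\psi(m_0)=1$ for some compatible $m_0$.

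Almost every $m$ has the following three properties. First, $\psi$ is differentiable at $m$, so the minimum is attained at only one point of the orbit. Second, $m\cdot\dot\gamma\neq0$ on the given finite set and at the zeros of the clock's inputs. Third, all other critical points of $m\cdot\gamma$ are nondegenerate; this follows from Sard's theorem, because $(m,t)\mapsto m\cdot\dot\gamma(t)$ is a submersion. For such an $m$ near $m_0$, take the row $m/\psi(m)$.
\end{proof}

\subsection{A stable clock from an interior edge}

An interior edge $v\to b$ can be used to build an integrate-and-fire cycle. Activity passes slowly from $v$ to $b$, until the other nodes cross threshold, shut off $b$, and return the activity to $v$. We give all of these other nodes the same inputs, so that the edges among them play no role. Duplicating a node of a cycle and then perturbing is the device used by Berger and Hofbauer \cite{BH}, and by Hofbauer and Sandholm \cite{HS}, to make dominated strategies survive in game dynamics.

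\begin{proposition}\label{prop:clock}
If $G|_C$ has an interior edge, then there are clocks on $C$ with arbitrarily long period and arbitrarily small nontrivial Floquet multipliers, such that $\one\cdot\gamma(t)<1$ for some $t$.
\end{proposition}

\begin{proof}
Let $v\to b$ be interior, and choose $a\to v$ and $s\not\to b$. Both $a$ and $s$ lie among the $q=|C|-2$ other nodes, which we call \emph{twins}; they may coincide. Set every $M_{ij}$ equal to $1$, except for
$$M_{va}=\tfrac12,\qquad M_{vb}=1+\alpha,\qquad M_{bv}=1-\alpha,\qquad M_{bs}=1+K.$$
These weights lie in the closure of the compatible ones. We fix a small $\alpha>0$ and let $K\to\infty$.

In \eqref{eq:inputs}, the subspace where all twins have the same input $p$ is invariant. Write $v$ and $b$ also for the inputs of those two nodes, and put $E=1-qp^+-v-b^+$. While $v>0$,
\begin{equation}\label{eq:three}
\dot p=E+p^-,\qquad \dot v=E+\tfrac12p^+-\alpha b^+,\qquad \dot b=E+b^-+\alpha v-Kp^+ .
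\end{equation}
We follow the flow through four stages.

\underline{Stage 1}: $p<0<b$. This stage does not involve $K$. With $\Delta=b-v$,
$$\dot E=-2E+\alpha\Delta,\qquad\dot\Delta=\alpha(1-E),\qquad\dot p=-p+E.$$
Start from $(p,v,b)=(0,1,0)$. While $|\Delta|\le1$ we have $|E|\le\alpha/2$, so $\Delta$ increases at the rate $\alpha+O(\alpha^2)$. Also
$$p(t)=\alpha\int_0^t(e^{-u}-e^{-2u})\,\Delta(t-u)\,du .$$
Thus $p<0$ until $\Delta$ vanishes. At that time $p=O(\alpha^2)$, and from then on $\dot p\sim\alpha^2/2$ for small $\alpha$. So $p$ crosses zero transversally at a time $T_1\sim1/\alpha$, at a point $y^*$ with $E>0$ and $v,b=\frac12+O(\alpha)$. On the way, $0<v\le1$ and $\dot b\ge\alpha-b$, so $b>0$. Nearby starting points with $p=0$ and $E<0<b$ follow the same course, because $E$ remains negative while $\Delta<0$.

\underline{Stage 2}: $p,b>0$. Start on $\{p=0\}$ near $y^*$, with values $E_0,v_0,b_0$. Put $u=\sqrt K\,t$ and $\hat p=\sqrt K\,p$. Up to $O(K^{-1/2})$, system \eqref{eq:three} becomes $d\hat p/du=1-v-b$, $db/du=-\hat p$, $dv/du=0$. Its solution is
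$$\hat p=E_0\sinh u,\qquad b=b_0-E_0(\cosh u-1).$$
Hence $b$ crosses zero transversally, with $p$ positive and of order $K^{-1/2}$. The values of $(p,v)$ at that moment converge to $(0,v_0)$, in $C^1$ as functions of the starting point.

\underline{Stage 3}: $b<0<p$. Now $\dot p=E$ and $\ddot p+(q+1)\dot p+\frac12p=0$. The characteristic roots $-\mu,-\mu'$ satisfy $0<\mu<1<\mu'$. Initially $\dot p$ is near $1/2$. So $p$ rises to a single maximum and then decays, with $p=ce^{-\mu t}+O(e^{-\mu't})$ and $c$ bounded away from zero. Since $\dot v=\dot p+p/2$, the input $v$ stays positive, and it tends to $1$. The equation $\dot b=-b+E+\alpha v-Kp$ gives
$$b=\alpha-\frac{Kc\,e^{-\mu t}}{1-\mu}+O(Ke^{-t}+e^{-\mu t}).$$
These expansions are affine in the initial data and can be differentiated with respect to them and to $t$. The input $b$ is negative as long as $Kp$ exceeds a fixed constant, which is the case until $Ke^{-\mu t}$ is of order one. By then the error term is $o(1)$. So $b$ returns to zero transversally, and at that moment
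$$Kp\to(1-\mu)\alpha,\qquad KE\to-\mu(1-\mu)\alpha\qquad\text{in }C^1 .$$

\underline{Stage 4}: $p,b>0$ again. Put $u=\sqrt K\,t$, $\hat p=Kp$, $\hat E=\sqrt K\,E$ and $\hat b=\sqrt K\,b$. Up to $O(K^{-1/2})$, we have $d\hat p/du=\hat E$ and $d\hat E/du=\hat p-\alpha=-d\hat b/du$. The limiting initial values are $((1-\mu)\alpha,0,0)$, so in the limit
$$\hat p=\alpha(1-\mu\cosh u),\qquad \hat b=-\hat E=\alpha\mu\sinh u .$$
Thus $p$ crosses zero transversally with $E<0<b$, at a point converging in $C^1$ to $(0,1,0)$. This brings us back to Stage 1.

The return map on $\{p=0\}$ near $y^*$ therefore converges in $C^1$ to the constant $y^*$. For large $K$ we obtain a transversal periodic orbit of \eqref{eq:three} whose two nontrivial multipliers tend to zero. For twins $i,j$ we have $\dot y_i-\dot y_j=y_i^--y_j^-$. The linearized difference decays at rate $1$ in Stage 1 and is constant otherwise, so the remaining multipliers tend to $e^{-T_1}$. Taking $\alpha$ small and then $K$ large makes all nontrivial multipliers small and the period long.

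The corresponding rates are the periodic solution of $\dot x=-x+y^+$. They are positive, since each node is active at some time. For a twin, $\dot x_i=\max\{-x_i,\,1-\one\cdot x\}$ and $x_i$ is not constant. Hence $\one\cdot x<1$ at some time. By Lemma~\ref{lem:smooth}, all these properties persist when we perturb to compatible weights with $W_C$ invertible.
\end{proof}

\subsection{Graphs with an interior edge or a long chain}

\begin{lemma}\label{lem:compute}
For every $f$ and $\eps$ there is a $k$ with the following property. Let $C$ and $J$ be disjoint sets of nodes with $|J|=k$. Suppose $G|_C$ has an interior edge, and $J$ contains no external target of $C$. Suppose also that either $J$ is independent, or $G|_J$ is a transitive tournament all of whose nodes point to all of $C$. Then there is a positive $\eps$-model of $f$ with graph $G|_{C\cup J}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuit}, some circuit approximates $X\mapsto\one+f(X-\one)$ on $[1,2]^d$ within $\eps/2$ and takes values in $(1,2)^d$. Let $k$ be its number of gates. Use the old values of its $d$ output gates as its inputs. This defines a map $o\mapsto o^{\new}$ of the form \eqref{eq:sweep}, with $s_i=0$ and without the terms $e^{-T}o_i$.

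This map depends only on the last $d$ coordinates. Its other components take values in a compact subset of $(0,\infty)$. Let each of those coordinates range over a very long interval in $(0,\infty)$ containing this subset in its interior. The resulting box is mapped into its interior. When the box is rescaled to a unit cube, the map is within $\eps/2$ of $(f(X),0)$ in $C^1$. For sufficiently large $T$, restoring the terms $e^{-T}o_i$ preserves the inclusion and keeps the error below $\eps$.

Take a clock from Proposition~\ref{prop:clock}, with such a period and with $e^{-T}<\eps/2$. Make its multipliers so small that its linearized return map has norm less than $\eps$ in a suitably scaled real Jordan basis of $\Pi$. By Lemma~\ref{lem:graze}, the nodes of $J$ have grazing rows with distinct nonzero times. Number the nodes in the order of these times. With $s_i=0$ and $F=U=0$, the period map is the product of the linearized return map and the map above. Now apply Lemma~\ref{lem:pulse}.
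\end{proof}

\begin{proposition}\label{prop:chain}
For every $f$ and $\eps$ there are $N_1$ and $N_1'$ such that $G$ realizes $f$ with error $\eps$ if
\begin{itemize}
\item[(i)] $G$ contains a chain of $N_1$ nodes, or
\item[(ii)] $G$ has an interior edge and at least $N_1'$ nodes.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $k$ from Lemma~\ref{lem:compute}. Suppose first that $G$ contains an induced transitive tournament on $k+4$ nodes. Let $J$ consist of its first $k$ nodes. Let $C$ consist of its last four nodes $a,v,b,s$, in this order, together with all external targets of the tournament. Then $v\to b$ is interior in $G|_C$, every node of $J$ points to all of $C$, and $s$ points to no node of $J$. Lemma~\ref{lem:compute} gives a positive $\eps$-model on $C\cup J$. This set has no external target, so Lemma~\ref{lem:extend}(i) applies.

In particular, positive $\eps$-models exist. By Lemma~\ref{lem:extend}(ii), graphs with a large clique also realize $f$ with error $\eps$. By Ramsey's theorem, applied to the backward edges, a long chain contains a large clique or a large induced transitive tournament.

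(ii) We may assume that $G$ has no chain of $N_1$ nodes. Order the nodes and color each pair by its pattern of edges. Ramsey's theorem then gives an independent set of size $k+5$, if $G$ is large. Choose nodes $a,v,b,s$ that witness the interior edge, and let $J$ consist of $k$ nodes of the independent set different from these. Let $C$ be the complement of $J$. It contains a node of the independent set, so no node of $J$ is an external target of $C$. Lemma~\ref{lem:compute} finishes the proof.
\end{proof}

\section{Flexible motifs and the proofs of Theorems~\ref{thm:flexible} and~\ref{thm:structure}}\label{sec:flexible}

Many flexible motifs have no interior edge and no long chain. Examples are independent sets, symmetric trees, and large sets of sources feeding a few sinks. For these we use a different clock: an ellipse around a fixed point, along which all nodes of $C$ are active.

\subsection{Rotors and linear oscillations}

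\begin{definition}
A \emph{rotor} is a triple of node sets $Z\subseteq C_0\subseteq C$, with $Z$ independent and $|Z|\ge|C\setminus C_0|+7$, of one of three types.
\begin{itemize}
\item[(R1)] $C_0=Z$. Each node of $C\setminus Z$ receives edges from all of $Z$, and one of them points to all of $Z$.
\item[(R2)] $G|_{C_0}$ is a disjoint union of $2$-cliques $j\leftrightarrow j'$, one for each $j\in Z$. Each node of $C\setminus C_0$ receives edges from all of $Z$.
\item[(R3)] $C_0=Z$. Each node of $C\setminus Z$ receives edges from all of $Z$ or from none of $Z$, and $G|_C$ has no target.
\end{itemize}
\end{definition}

Given a rotor, let $\nu=|C|$, let $H=\one^\perp\subset\RR^C$, and let $P$ be the orthogonal projection onto $H$. In \cite[Proposition 3.9]{CLM}, a full-support fixed point is produced by prescribing the row sums of the weights. We prescribe a complex eigenvector as well.

\begin{lemma}\label{lem:rotor}
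For every rotor there is a $C\times C$ matrix $B$ with zero diagonal, with $B_{jl}>0$ if $l\to j$ and $B_{jl}<0$ if $l\not\to j$ $(l\neq j)$, and with $B\one=r\one$ for some $r\in\RR$, such that $A=PB|_H$ has the following properties.
\begin{itemize}
\item[(i)] $Av=\ii v$ for a vector $v$ such that $\one,\Re v,\Im v$ remain linearly independent when any one coordinate is deleted. The curve $\gamma_0(\sigma)=\one/\nu+\Re(ve^{\ii\sigma})$ has positive coordinates, and $\one\cdot B\gamma_0(\sigma)<0$ for some $\sigma$.
\item[(ii)] $A$ has no eigenvalue $\ii k$ with $k\in\mathbb Z$ and $|k|\ge2$.
\item[(iii)] As $j$ ranges over $C_0$ and $\sigma$ over any open interval, the vectors $e^{\sigma A}Pe_j$ span $H$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $w\in\mathbb C^C$ as follows. On $Z$, let $w$ take each of the values $e^{\pm2\pi\ii/3}$ twice, and the value $1$ elsewhere. In type (R2), put $w_{j'}=-\ii w_j/3$ for $j\in Z$. On all other nodes put $w=0$. Let $w_*$ be the mean of the entries of $w$. It is nonzero, because the entries on $Z$ sum to $|Z|-6$. It also lies in the open triangle $\mathcal T$ spanned by the cube roots of unity. We look for $B$ with
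\begin{equation}\label{eq:eigen}
B\one=r\one,\qquad Bw=\ii w+rw_*\one .
\end{equation}

These equations can be solved one row at a time. As row $j$ ranges over its allowed signs, $\sum_lB_{jl}(1,w_l)$ ranges over an open convex cone $\Lambda_j\subseteq\RR\times\mathbb C$. We need $(r,\ii w_j+rw_*)\in\Lambda_j$. Let $\Lambda$ be the open cone over $\{1\}\times\mathcal T$. If $j$ receives edges from nodes carrying all three roots of unity, then $\Lambda_j\supseteq\Lambda$. If it misses edges from other nodes carrying all three roots, then $\Lambda_j\supseteq-\Lambda$. If $\Lambda_j$ contains one of $\pm\Lambda$ and its closure meets the other, then $\Lambda_j$ is the whole space.

\underline{Types (R1) and (R2)}. Take $r>0$ small, with $r<|w_*|/4$. A node $j\in Z$ misses the rest of $Z$ and receives an edge from a node $l$ with $w_l\in\mathcal T$. So $\Lambda_j$ is the whole space. For $j\notin C_0$ the required vector is $r(1,w_*)\in\Lambda\subseteq\Lambda_j$. In type (R2), the cone $\Lambda_{j'}$ contains $-\Lambda+\RR_{\ge0}(1,w_j)$, and hence the vector
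$$\tfrac13(1,w_j)-\tfrac13(1,0)=(0,\ii w_{j'}).$$
Being open, it contains the required vector when $r$ is small.

\underline{Type (R3)}. A node that receives edges from all of $Z$ misses an edge from another node $l$ with $w_l=0$, so its cone is the whole space. Thus $\Lambda_j\supseteq-\Lambda$ for every $j$. The required vector $r(1,w_*+\ii w_j/r)$ lies in $-\Lambda$ when $r$ is sufficiently negative.

In all cases put $v=(w-w_*\one)/(4\nu)$. Then $Bv=\ii w/(4\nu)$, so $Av=\ii v$ and
$$\one\cdot B\gamma_0(\sigma)=r+\tfrac14\Re(\ii w_*e^{\ii\sigma}).$$
The minimum of this function is negative. Since $|v_j|\le1/(2\nu)$ and each root of unity occurs at least twice, (i) follows.

Fix $r$, and let $\mathcal A$ be the affine space of all real zero-diagonal matrices satisfying \eqref{eq:eigen}. Those with the correct signs form a nonempty open subset. It remains to show that (ii) and (iii) hold almost everywhere in $\mathcal A$.

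For (ii), it is enough to exhibit one $B\in\mathcal A$ with $\det(B-\ii kI)\ne0$ for all $|k|\ge2$, since the eigenvalues of $A$ are among those of $B$. Choose disjoint triples $Z_1,Z_2\subset Z$, each carrying all three roots. Solve \eqref{eq:eigen} with the rows indexed by $Z_1$ supported on $Z_2$, and all other rows supported on $Z_1$. The nonzero eigenvalues of this matrix come from its block on $Z_1\cup Z_2$, which is $\left(\begin{smallmatrix}0&B_0\\B_0&0\end{smallmatrix}\right)$. Here $B_0$ represents the action \eqref{eq:eigen} on the span of $\one,\Re w,\Im w$, and has eigenvalues $r,\pm\ii$. So the spectrum lies in $\{0,\pm r,\pm\ii\}$.

For (iii) we use the eigenvector test for controllability. Let $Y$ be the space of real vectors supported on $Z$ and orthogonal to $\one,\Re w,\Im w$. Its dimension is $|Z|-3\ge|C\setminus C_0|$. Any vector of $Y$ can be added to a row indexed by $C\setminus C_0$ without leaving $\mathcal A$. So for almost every $B$, these rows are linearly independent as functionals on $Y$.

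Suppose (iii) fails for such a $B$. By analyticity, the annihilator of the span is invariant under $A^{\mathsf T}$, and so contains an eigenvector. As $B\one=r\one$, this gives a complex vector $\psi\ne0$ with $\psi\cdot\one=0$ and $\psi^{\mathsf T}B=\mu\psi^{\mathsf T}$, vanishing on $C_0$. Restricting the last equation to $Y$ gives a linear relation among the rows above, a contradiction.
\end{proof}

\subsection{Stabilization by pulses}

We now use some pulses as sensors and others as actuators, in order to hold the network near the ellipse. Stabilizing a periodic orbit by small corrections once per period is a familiar idea from control \cite{OGY}. Here the controller has to be part of the network.

\begin{proposition}\label{prop:rotor}
For every $f$, $\eps$ and $\nu_0$ there is a $k$ with the following property. Suppose $G$ has a rotor $Z\subseteq C_0\subseteq C$ such that $|C|\le\nu_0$ and $C$ has no external target. Suppose also that there is an independent set $J$ of $k$ nodes outside $C$, with no edges between $J$ and $C_0$. Then $G$ realizes $f$ with error $\eps$.
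\end{proposition}

\begin{proof}
At the cost of a factor $2^{\nu_0}$ in $k$, we may assume that all nodes of $J$ receive edges from the same subset of $C$. There are finitely many possibilities for the rotor and this subset, so it suffices to find a $k$ for each. By Lemma~\ref{lem:extend}(i), it is enough to construct a positive $\eps$-model on $C$ and part of $J$. Take $B$, $A$ and $\gamma_0$ from Lemma~\ref{lem:rotor}. Steps 1--3 design a feedback rule for the linear system generated by $A$, and Step 4 obtains this rule as a limit of pulse systems.

\underline{Step 1}: sensors and actuators. Call $\ell\in\RR^C$ \emph{admissible} if $\ell=g-B^{\mathsf T}\one/\nu$, where $g$ is positive on the nodes that point to $J$ and negative on the others. Say that $\ell$ \emph{grazes at} $\sigma$ if the sinusoid $\ell\cdot\gamma_0$ is nonconstant and has maximum $0$, attained at $\sigma$.

The maximum of $\ell\cdot\gamma_0$ is positive for small $g$, by Lemma~\ref{lem:rotor}(i). It is negative when $g$ has a sufficiently negative entry on $Z$. The condition $\ell\cdot v=0$ has real codimension two, so we can join these two regimes through nonconstant sinusoids. Hence some admissible $\ell_0$ grazes. Shift the phase so that it grazes at $\pi$.

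For $\sigma$ near $\pi$, every $\ell$ near $\ell_0$ that is orthogonal to $\gamma_0(\sigma)$ and $\gamma_0'(\sigma)$ grazes at $\sigma$. So all phases in an interval around $\pi$ occur. Moreover, the admissible vectors grazing at $\pi$ span $\{\gamma_0(\pi),\gamma_0'(\pi)\}^\perp$. Their common kernel in $H$ is the line through $\gamma_0'(\pi)=e^{\pi A}\gamma_0'(0)$. Put $\Pi=\gamma_0'(0)^\perp$, a hyperplane containing $\one$. Choosing a basis from these vectors and perturbing it, we obtain $\nu-2$ \emph{sensors}: admissible $\ell_i$, grazing at distinct phases $\sigma_i$ close to $\pi$, such that the functions $z\mapsto\ell_i\cdot e^{\sigma_iA}z$ are coordinates on $H\cap\Pi$.

By Lemma~\ref{lem:rotor}(iii), we can next choose $\nu-1$ \emph{actuators}. These have distinct, later phases $\sigma_i$ in the same interval, and nodes $j(i)\in C_0$, such that the vectors
$$a_i=-e^{(2\pi-\sigma_i)A}Pe_{j(i)}$$
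form a basis of $H$.

\underline{Step 2}: constant offsets. Pulses have only one sign, so we will need to cancel a constant. We claim that
$$z_F=\int_0^{2\pi}e^{(2\pi-\sigma)A}PF\gamma_0(\sigma)\,d\sigma$$
takes every value in $H$ as $F$ ranges over the zero-diagonal matrices. By Lemma~\ref{lem:rotor}(i), $PF\gamma_0$ can be any $H$-valued trigonometric polynomial of degree at most one. A covector annihilating all $z_F$ therefore annihilates $g_p(A)$ for $p=-1,0,1$, where $g_p$ is the entire function
$$g_p(\mu)=\int_0^{2\pi}e^{(2\pi-\sigma)\mu+\ii p\sigma}\,d\sigma=\frac{e^{2\pi\mu}-1}{\mu-\ii p}.$$
The covectors annihilating these three matrices form an invariant subspace. If it were nonzero, some eigenvalue of $A$ would be a common zero of the $g_p$. This is excluded by Lemma~\ref{lem:rotor}(ii).

\underline{Step 3}: the feedback rule. Let $z$ range over a cube in $\Pi$ centered at $0$. Let sensor $i$ have the value
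\begin{equation}\label{eq:sensor}
\eta_i=\varphi(\beta+\ell_i\cdot e^{\sigma_iA}Pz),
\end{equation}
with $\beta$ large enough to make the argument positive. Inverting these formulas expresses $Pz$ as a smooth function of $\eta\in(0,\infty)^{\nu-2}$. So we can write $-e^{2\pi A}Pz=\sum_i\lambda_i(\eta)a_i$. Choose a box in $(0,\infty)^{\nu-2}$ containing the range of $\eta$, and a constant $\lambda_0$ such that every $\lambda_0+\lambda_i$ is positive on it. By Step 2, choose $F$ with $z_F=-\lambda_0\sum_ia_i$.

By Lemma~\ref{lem:circuit}, there is a circuit with inputs $\eta$ and $X\in[1,2]^d$ whose outputs approximate the numbers $\lambda_0+\lambda_i(\eta)$ and the vector $\one+f(X-\one)$. Assign the first group of outputs to the actuators. Give the last $d$ outputs later phases, and let $X$ be their old values. Give the remaining gates increasing phases between the sensors and the actuators. Update $z$ by
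\begin{equation}\label{eq:znew}
z^{\new}=\pr\Big(e^{2\pi A}Pz+z_F+\sum_{\text{actuators}}o_i^{\new}a_i\Big),
\end{equation}
where $\pr$ projects onto $\Pi$ along $\gamma_0'(0)$. This would vanish if the circuit were exact, so it can be made as small as we wish in $C^1$. As in Lemma~\ref{lem:compute}, let the coordinates $o_i$ other than $X$ range over very long intervals. We obtain a map $(z,o)\mapsto(z^{\new},o^{\new})$ that sends a box into its interior and, in unit cube coordinates, is within $\eps$ of $(f,\zeta_0)$. The number of pulse nodes is now fixed.

\underline{Step 4}: the clock. For small $h>0$, use the compatible weights $M=\one\one^{\mathsf T}-hB$ on $C$. When all nodes of $C$ are active, $\tilde x=Px$ and $S=\one\cdot x$ satisfy
$$\dot{\tilde x}=hA\tilde x,\qquad \dot S=\nu-(\nu-hr)S+h\,\one\cdot B\tilde x .$$
This linear system has a periodic solution $\gamma$, of period $T=2\pi/h$, with $P\gamma(t)=P\gamma_0(ht)$ and
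$$\one\cdot\gamma(t)=1+\frac h\nu\,\one\cdot B\gamma_0(ht)+O(h^2).$$
Its inputs $\gamma+\dot\gamma$ are positive for small $h$, so it is a clock, with $\chi=I$.

Each pulse node has an admissible $\ell_i=g_i-B^{\mathsf T}\one/\nu$ grazing at its phase $\sigma_i$. The function
$$(\one-hg_i)\cdot\gamma(t)=1-h\,\ell_i\cdot\gamma_0(ht)+O(h^2)$$
is a nonconstant sinusoid with minimum $1+O(h^2)$. Dividing by this minimum gives a grazing row $m_i=\one-hg_i+O(h^2)$, with $ht_i\to\sigma_i$.

Consider the pulse system with forcing matrix $hF$. Put $s_i=1/h$ for sensors and $s_i=0$ otherwise. Put $U_{j(i),i}=1/c_i$ for actuators, and let all other entries of $U$ vanish. Take the $\tilde\omega_{ij}$, and the $\beta_i$ of the non-sensors, from the circuit. With $\tilde z=Pz$, the equation for $z$ in \eqref{eq:pulse} becomes
\begin{align*}
\dot{\tilde z}&=h(A\tilde z+PF\gamma)-PU\xi,\\
\one\cdot\dot z&=-(\nu-hr)\,\one\cdot z+h\,\one\cdot(B\tilde z+F\gamma)-\one\cdot U\xi .
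\end{align*}
Until the first actuator fires, $U\xi$ is exponentially small in $1/h$, since $\xi_i(0)/c_i=e^{-(T-t_i)}o_i$. At a sensor time, therefore, $\one\cdot z=\frac h\nu\one\cdot(B\tilde z+F\gamma)+O(h^2)$. It follows that
$$-s_i\,m_i\cdot z(t_i)=\ell_i\cdot e^{\sigma_iA}Pz(0)+\text{const}+o(1).$$
The constant comes from $F$ and is independent of $h$ and of the initial data. Absorbing it into $\beta_i$ gives \eqref{eq:sensor} in the limit.

The pulse of actuator $i$ adds the forcing $-o_i^{\new}e^{-(t-t_i)}e_{j(i)}$ for $t>t_i$. Its contribution to $\tilde z(T)$ tends to $o_i^{\new}a_i$. Also $\one\cdot z(T)\to0$ and $e^{-T}\to0$, and the direction of $\dot\gamma(0)$ tends to that of $\gamma_0'(0)$. This gives \eqref{eq:znew}. All errors in these linear estimates are affine in $(z(0),o,o^{\new})$, with coefficients tending to zero. Hence the period map converges in $C^1$ to the map of Step 3. Fix $h$ small and apply Lemma~\ref{lem:pulse}(a).
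\end{proof}

\subsection{Proofs of the main results}

It remains to find a rotor in every graph not yet covered.

\begin{proof}[{\bf Proof of Theorems~\ref{thm:flexible} and~\ref{thm:structure}}]
Suppose $G$ has at least $N_1'$ nodes and does not realize $f$ with error $\eps$. Below, \emph{bounded} means bounded in terms of $f$ and $\eps$ only. By Proposition~\ref{prop:chain}, $G$ has no interior edge, which is (ii), and no chain of $N_1$ nodes. By Ramsey's theorem, every sufficiently large set of nodes thus contains an independent set of any prescribed size.

Partition the nodes into the sources $V_0$, the targets $V_3$, the deep non-targets $V_2$, and the remaining nodes $V_1$. The targets form a clique, so $|V_3|<N_1$. By (ii), every edge from a non-source to a non-target is bidirectional. In particular, nodes of $V_1$ point only to targets.

We will use the following way of removing external targets. Given a set of nodes, adjoin an external target if there is one, and repeat. The adjoined nodes form a chain, so the process stops after fewer than $N_1$ steps. Each adjoined node receives edges from the whole original set.

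\underline{Claim 1}: a non-source $v$ points to a bounded number of nodes of $V_2$. Otherwise $v$ is joined by bidirectional edges to a large independent set. Let $Z$ consist of $N_1+7$ nodes of this set, and let $J$ be the rest. Enlarge $Z\cup\{v\}$ as above to a set $C$ with no external target. This is a rotor of type (R1) and of bounded size. It is disjoint from $J$, whose nodes receive no edges from $Z$. Proposition~\ref{prop:rotor} bounds $|J|$, proving the claim.

\underline{Claim 2}: $|V_2|$ is bounded. Each node of $V_2$ receives an edge from $V_2\cup V_3$. By Claim 1, only a bounded number of them receive an edge from $V_3$. So $G|_{V_2}$ is a symmetric graph of bounded degree with a bounded number of isolated nodes. If it is large, a greedy choice gives a large induced union of disjoint $2$-cliques. Let $C_0$ be the union of $N_1+7$ of these, and let $Z$ contain one node from each. Let $J$ contain one node from each of the other $2$-cliques. Enlarging $C_0$ as above gives a rotor of type (R2), of bounded size and disjoint from $J$. Again Proposition~\ref{prop:rotor} bounds $|J|$.

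All deep nodes lie in $V_2\cup V_3$, so this proves (iii). If $G$ has no source, then $V_0=V_1=\emptyset$ and the size of $G$ is bounded. One case remains.

\underline{Claim 3}: if $G$ has no target, its size is bounded. Now the nodes of $V_1$ have no outgoing edges. Any seven of them form a rotor $Z=C$ of type (R3) with no external target, and the others can serve as $J$. So $|V_1|$ is bounded. For each node of $V_1\cup V_2$, choose another node that does not point to it. Let $D$ consist of $V_1\cup V_2$ and the chosen nodes; its size is bounded. If $V_0$ is large, then many nodes of $V_0\setminus D$ have the same out-neighbors, because all out-neighbors lie in $D$. Let $Z$ consist of $|D|+7$ of these nodes, and let $J$ be the rest. Then $C=Z\cup D$ is a rotor of type (R3). Every node outside $C$ is a source, so $C$ has no external target. Proposition~\ref{prop:rotor} bounds $|J|$, and hence $|V_0|$.

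Taking $N$ larger than all these bounds gives (i). Theorem~\ref{thm:flexible} follows from (i) and the characterization of flexible motifs in \cite{CLM}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:chaos}}]
Choose $k$ closed discs and $k$ closed round annuli, pairwise disjoint, in the interior of $Q^2$. Let $f$ send each disc to its center, and each annulus to its middle circle by doubling the polar angle. Extend $f$ to a smooth map of $Q^2$ into its interior, and apply Theorem~\ref{thm:flexible} with $\eps$ small.

The part of $\Sigma$ over each disc or annulus is mapped into its own interior. Over a disc the return map is a contraction, which gives a stable limit cycle. Over an annulus, the derivative of $(f,\zeta_0)$ doubles the angular component of a vector and annihilates the other components. So the derivative of the return map preserves the cone in which the angular component dominates, and stretches that component by at least $3/2$. Return times are bounded, so every trajectory in this trapping region has a positive Lyapunov exponent.
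\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:sharp}}]
1. By Theorem~\ref{thm:structure}, a large exceptional graph splits into sources, nodes that receive edges only from sources, and fewer than $N$ deep nodes. There are at most $3^n$ choices for this partition, $2^{n^2/4}$ for the edges from the first part to the second, and $4^{Nn}$ for the edges meeting the third. Conversely, there are at least $2^{\lfloor(n-1)^2/4\rfloor}$ labeled shallow graphs, and none of them realizes $f$.

2. In-stars are shallow, which gives one direction. For the other, consider a large exceptional graph. One of the first two parts above is a large independent set, and it receives no edge from a target. Together with a target, it yields a large induced in-star.

3. A graph in DAG1 that is not shallow has an edge from a non-source to a non-target. This edge is interior because the graph is acyclic. Now apply Theorem~\ref{thm:structure}(ii).
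\end{proof}

\section{Appendix}

\subsection*{A.1 Convergence for shallow graphs}

Corollary~\ref{cor:sharp} relies on the following result of Lienkaemper. We include a proof to keep the article self-contained. Periodic orbits of \eqref{eq:tln} have nonnegative coordinates, so the result rules them out.

\begin{proposition}[Lienkaemper \cite{L}]
Let $G$ be a shallow graph in DAG1. For all compatible weights, every trajectory with $x(0)\ge0$ converges to the fixed point supported on the target.
\end{proposition}

\begin{proof}
Let node $n$ be the target, and put $u=1-y_n\ge0$ and $c=\max_{j\neq n}M_{nj}<1$. Let $R_0$ be the sum of $y_i^+$ over the sources, and let $m$ be the largest term of this sum. Let $R_1$ be the sum of $y_i^+$ over the other non-targets. These other nodes receive no edges from each other or from the target. Equation \eqref{eq:inputs} gives
$$\dot u\le-u+c(R_0+R_1).$$
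It also gives $\dot y_i\le u-R_0-R_1$ for an active source, and $\dot y_i\le u-R_1$ for any other active non-target.

Consider $V=\max\{u,R_1\}+m$. At almost every time, one of the following holds:
\begin{itemize}
\item $u\ge R_1$ and $m>0$, and then $\dot V=\dot u+\dot m\le-(1-c)(R_0+R_1)$;
\item $u\ge R_1$ and $m=0$, and then $\dot V=\dot u\le-(1-c)u$;
\item $u<R_1$, and then $\dot V\le\dot R_1\le u-R_1$.
\end{itemize}
Thus $V$ is nonincreasing, and strictly decreasing wherever it is positive. Trajectories are bounded, and $V$ is constant on each $\omega$-limit set, so $V\to0$. Hence $y_n\to1$ and $y_i^+\to0$ for $i\ne n$, which gives $x\to e_n$.
\end{proof}

\end{document}
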